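# The Price of Unknown Margins in High Dimensional Nonparanormal Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper bounds the number of observations that are lost when the margins of a sparse graphical model are unknown. We consider an arbitrary family of well-conditioned models with $d$ nodes and degree less than $s$. Whenever $n$ Gaussian observations identify the model, or estimate it to a given Frobenius accuracy, the ranks of $n+O(L\{s+\log(2+n/L)\})$ nonparanormal observations do the same, where $L=\log(d\vee n)$. The loss in accuracy and confidence is arbitrarily small. Hence, if $sL=o(n)$, the two models have the same sharp threshold for exact selection in every such family, whether or not that threshold is known. For graphs with continuous edge weights, we show that ranks also match the power of any Gaussian confidence subgraph, up to a vanishing fraction of the edges. These results follow from a relative entropy bound for the law of a Gaussian sample given its ranks. Finally, we show that the price is real. For some graphs of bounded degree with $n\asymp\log d$, every nonparanormal procedure needs a constant factor more observations than a Gaussian one. Thus normal margins are not least favorable for graph selection.

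## 1 Introduction

An undirected graphical model records which pairs among $d$ variables remain dependent after conditioning on all the others. For a Gaussian vector with correlation matrix $\Sigma$, these pairs are the nonzero off-diagonal entries of $\Theta=\Sigma^{-1}$. When $\Theta$ is sparse, it can be estimated and tested with far fewer than $d$ observations (Meinshausen and Bühlmann, 2006; Ren et al., 2015).

The nonparanormal model (Liu et al., 2009) allows each coordinate to be distorted by an unknown increasing function. Liu et al. (2012) and Xue and Zou (2012) showed that rank correlations preserve the Gaussian rates of convergence. Gu et al. (2015) constructed edge tests and confidence subgraphs from Kendall's tau. This work supports the view that the nonparanormal model can replace the Gaussian model at no cost.

However, these guarantees concern particular procedures, and they match the Gaussian ones only up to constant factors. Kendall's tau, for example, has efficiency $9/\pi^2$ at independence. Where graph selection has a sharp threshold, a constant factor in the sample size separates success with probability near one from success with probability near zero. One would therefore like to compare the best procedures in the two models directly when $d\gg n$.

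This paper makes such a comparison. Let $s$ bound the number of nonzero entries in a column of $\Theta$, and put

$$L=\log(d\vee n),\qquad q=L\{s+\log(2+n/L)\}. \tag{1.1}$$

Note that $q=o(n)$ if and only if $sL=o(n)$. We make three contributions.

First, we show that unknown margins cost at most $O(q)$ additional observations for exact selection and for estimation in the Frobenius norm. This holds for every family of sparse well-conditioned models. If the family can be identified from $n$ Gaussian observations, then $n+O(q)$ ranked observations even reproduce the normalized Gaussian sample in total variation. Every local or global inferential procedure then carries over. For large graphs with continuous weights, we transfer the power of confidence subgraphs.

Second, we prove the inequality behind these results. The Gaussian samples generated by $\Sigma$ and $\Sigma'$ have relative entropy of order $n\|\Sigma-\Sigma'\|_F^2$. We show that, given the ranks, it falls to order $q\|\Sigma-\Sigma'\|_F^2$. Consequently, the first $n$ ranks reduce any family that Gaussian data can learn to one that $O(q)$ further observations can learn.

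Third, we show that an additive term of order $\log d$ cannot be removed. The example is built from cycles of length four and cubic marginal transformations.

### 1.1 Further Comparison with Related Work

In fixed dimension, Klaassen and Wellner (1997) proved that normal margins are least favorable in the bivariate model. Hoff et al. (2014) obtained the local limit of the rank likelihood, and Segers et al. (2014) constructed efficient rank estimators for structured models. These are the closest predecessors of our results. They concern a fixed number of parameters in neighborhoods of size $n^{-1/2}$. Our comparison is not local, and it allows any number of nodes.

In high dimension, Barber and Kolar (2018) obtained root-$n$ intervals for an edge under the Gaussian sparsity scaling. Normal scores are analyzed by Mai et al. (2023), by Chang et al. (2025), and in the recent preprint arXiv:2612.30003. These papers study specific statistics. They do not compare the best attainable performance over a general family.

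We use several known ideas. Sampling latent Gaussian data given the ranks comes from the rank likelihood (Hoff, 2007). Estimation by local packing numbers is due to Le Cam (1973) and Birgé (1983). We twice split an independent noise component from a Gaussian vector, as Barber and Kolar (2018) do for sign vectors. The resulting mixture of product measures is handled in the manner of Bauerschmidt and Bodineau (2019).

### 1.2 Organization of the Paper

Section 2 defines the two models. Section 3 converts a Gaussian procedure into a rank procedure. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendices.

### 1.3 Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The Hadamard product is $\odot$, and $A_j$ is the $j$th column of $A$. Let $|A|_s=\max_{|S|\le2s}\|A_{SS}\|_2$.

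Relative entropy, total variation and the quadratic Wasserstein distance are denoted by $\mathrm{KL}$, $\mathrm{TV}$ and $W_2$. The Hellinger distance is $H(P,P')=\|\sqrt p-\sqrt{p'}\|_{L^2}$, so that $H^2\le\mathrm{KL}$. Unless stated otherwise, positive constants $c,C,c_0,C_1,\ldots$ depend only on the eigenvalue bound $\nu$ below. We always assume $d\ge2$.

## 2 Nonparanormal Graphical Models

Let $Z$ be an $n\times d$ matrix with independent $N(0,\Sigma)$ rows, where $\Sigma$ is a correlation matrix. In the nonparanormal model we observe $X_{ij}=f_j^{-1}(Z_{ij})$ for unknown strictly increasing functions $f_j$. We work inside the class

$$\mathcal U(s,\nu)=\Big\{\Sigma:\ \mathrm{diag}(\Sigma)=I,\ \ \nu^{-1}I\preceq\Sigma\preceq\nu I,\ \ \max_j\|\Theta_j\|_0\le s\Big\}.$$

Let $R$ be the matrix of within-column ranks, which is the same for $X$ and $Z$. A *rank procedure* is a possibly randomized function of $R$. The normal scores are $\widehat Z_{ij}=\Phi^{-1}(R_{ij}/(n+1))$.

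Our benchmark is the Gaussian model with unknown variances. Let $U$ have columns $Z_j/\|Z_j\|_2$. A *Gaussian procedure* is a possibly randomized function of $U$. Any procedure that is valid for all variances can be put in this form with arbitrarily small loss: multiply the columns of $U$ by independent factors whose logarithms are uniform on a long interval. Known variances would give a stronger benchmark, which ranks cannot match even for $d=2$ (Klaassen and Wellner, 1997).

Since $R$ is a function of $U$, every rank procedure is a Gaussian procedure. We write $P_\Sigma^R$ for the conditional law of $U$ given $R$.

We also need a simple version of Kendall's tau. From a batch of $2m$ observations, form $m$ disjoint pairs. Let $S^{(i)}\in\{\pm1\}^d$ be the sign vector of the $i$th difference. Then

$$\widehat T=\frac1m\sum_{i=1}^mS^{(i)}S^{(i)\top}\quad\text{has mean}\quad T(\Sigma)=\Big(\frac2\pi\arcsin\Sigma_{jk}\Big)_{j,k}. \tag{2.1}$$

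## 3 Gaussian Inference from Ranks

We first define a confidence set on which the laws $P_\Sigma^R$ vary slowly. We then use it to imitate a given Gaussian procedure.

### 3.1 Plausible Correlation Matrices

Let $B=\lceil L\rceil$. Number the largest $\lceil n/2\rceil$ entries of column $j$ from the top. Cut these positions into consecutive blocks, where a block that starts at position $i$ ends at $i+\lfloor i/B\rfloor$ and the last block is truncated. Do the same with the remaining entries, numbered from the bottom. This gives at most $CL\log(2+n/L)$ blocks.

Let $\Pi_j$ be the orthogonal projection of $\mathbb R^n$ onto the span of $\widehat Z_j$ and the block indicators. Let $\Pi_j^0$ project onto the part of this span that is orthogonal to $\widehat Z_j$. For $z\in\mathbb R^{n\times d}$, define

$$M_j(z)=\|z_j-\widehat Z_j\|_2+\max_k\big|\langle(I-\Pi_j)z_j,\widehat Z_k\rangle\big|.$$

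Fix a large constant $C_1$. Call $R$ *regular* if, for all $j$ and all $v$ with $\|v\|_0\le2s$,

$$\|\widehat Zv\|_2^2\le C_1n\|v\|_2^2,\qquad\|\Pi_j^0\widehat Zv\|_2^2\le C_1q\|v\|_2^2. \tag{3.1}$$

For regular $R$, the set of *plausible* matrices is

$$\mathcal A(R)=\Big\{\Sigma'\in\mathcal U(s,\nu):\ \max_j\mathbb E_{\Sigma'}\big[M_j(Z)^2\mid R\big]\le C_1L\Big\}.$$

For other $R$ it is empty. This set is determined by the ranks.

### 3.2 Screening, Imputation and Validation

Let $\mathcal U\subseteq\mathcal U(s,\nu)$, and let $\varphi$ be a Gaussian estimator with target accuracy $r$. Take the ranks $R$ of $n$ observations. From three further batches of $2m$ observations, compute $\widehat T_1,\widehat T_2,\widehat T_3$ as in (2.1). The parameters $\epsilon,\gamma,\rho$ below are chosen in the proofs.

**Screening.** Let $w(\Sigma')=P_{\Sigma'}^R(\|\varphi(U)-\Sigma'\|_F\le r)$. This is the conditional probability that $\varphi$ would have succeeded if $\Sigma'$ were true. Keep the set

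$$\mathcal G=\big\{\Sigma'\in\mathcal U\cap\mathcal A(R):\ w(\Sigma')\ge\epsilon,\ \ |T(\Sigma')-\widehat T_1|_s\le\gamma\big\}. \tag{3.2}$$

**Pilot estimation.** Choose a maximal subset of $\mathcal G$ whose mutual Frobenius distances exceed $\rho$. Let $\widetilde\Sigma$ minimize $\|T(\Sigma')-\widehat T_2\|_F$ over this finite subset.

**Imputation.** Draw independent samples from $P_{\widetilde\Sigma}^R$, and apply $\varphi$ to each.

**Validation.** If more than one sample is drawn, choose among the outputs using

$$\check\Sigma=\widetilde\Sigma+F\odot\{\widehat T_3-T(\widetilde\Sigma)\},\qquad F_{jk}=\frac\pi2\big(1-\widetilde\Sigma_{jk}^2\big)^{1/2}. \tag{3.3}$$

If any set from which we must choose is empty, the output is arbitrary.

## 4 Theory of Inference from Ranks

### 4.1 Information Left After the Ranks

The first result bounds what the Gaussian data reveal beyond their ranks.

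**Theorem 4.1.** There are constants $c_0,C_1,C_2$ such that the following holds when $sL\le c_0n$. For each $\Sigma\in\mathcal U(s,\nu)$, we have $\mathbb P_\Sigma(\Sigma\in\mathcal A(R))\ge1-1/n$. Moreover, for every $R$ and all $\Sigma,\Sigma'\in\mathcal A(R)$,

$$\mathrm{KL}\big(P_\Sigma^R\,\|\,P_{\Sigma'}^R\big)\le C_2\,q\,\|\Sigma-\Sigma'\|_F^2. \tag{4.1}$$

The bound has no additive remainder, although the ranks lose some information in each of the $d$ columns. It also holds for all plausible pairs at once, so $\Sigma'$ may depend on the data.

### 4.2 Model Selection and Estimation

Our only assumption on the family is that some Gaussian procedure works on it.

**Assumption 4.2.** The family $\mathcal U$ is contained in $\mathcal U(s,\nu)$. For some $r\ge0$ and $\alpha\in[0,1]$, a Gaussian procedure $\varphi$ based on $n$ observations satisfies $\mathbb P_\Sigma(\|\varphi(U)-\Sigma\|_F\le r)\ge1-\alpha$ for all $\Sigma\in\mathcal U$.

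**Theorem 4.3.** For each $\epsilon\in(0,1)$ there are constants $C_\epsilon,c_\epsilon>0$, depending only on $\nu$ and $\epsilon$, with the following property. Suppose that Assumption 4.2 holds, and let $N=n+\lceil C_\epsilon q\rceil$.

(i) There is a rank procedure $\widehat\Sigma$ based on $N$ observations such that

$$\inf_{\Sigma\in\mathcal U}\mathbb P_\Sigma\big(\|\widehat\Sigma-\Sigma\|_F\le(1+\epsilon)r\big)\ge1-\alpha-\epsilon.$$

(ii) If $qr^2\le c_\epsilon$, there is a rank procedure based on $N$ observations whose output $\widetilde U$ satisfies

$$\sup_{\Sigma\in\mathcal U}\mathrm{TV}\big(\mathrm{Law}_\Sigma(\widetilde U),\mathrm{Law}_\Sigma(U)\big)\le\alpha+\epsilon.$$

No relation among $n$, $d$ and $s$ is required. Taking $r=0$ and letting $\epsilon\to0$ slowly gives the following consequence.

**Corollary 4.4.** Let $\mathcal U_n\subseteq\mathcal U(s,\nu)$ be any sequence of families in which distinct matrices have distinct graphs. Assume that $\nu$ is fixed and $sL=o(n)$. Suppose that a Gaussian procedure with $n$ observations recovers the graph with probability tending to one, uniformly over $\mathcal U_n$. Then so does a rank procedure with $n+o(n)$ observations.

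**Remark 4.5.** The family may consist of matchings, Hamiltonian cycles, lattices with unknown labels, or all graphs of a given degree, with one prescribed weighting for each graph. For edges of small strength $\kappa$, the typical regime is $n\asymp\kappa^{-2}\log d$ with $d\ge n$. The relative cost $q/n$ is then of order $\kappa^2\{s+\log(1/\kappa)\}$.

### 4.3 Graphs with Continuous Weights

In this subsection $\nu$ is fixed, $n\to\infty$, and $\mathcal U_n\subseteq\mathcal U(s,\nu)$ is any family whose graphs have at most $E=E_n\ge1$ edges. The weights may vary continuously. When $E$ is moderate, no extra observation is needed.

**Theorem 4.6.** If $ELq=o(n)$, a rank procedure based on the same $n$ observations produces $\widetilde U$ with

$$\sup_{\Sigma\in\mathcal U_n}\mathrm{TV}\big(\mathrm{Law}_\Sigma(\widetilde U),\mathrm{Law}_\Sigma(U)\big)\to0.$$

Thus every Gaussian test, interval and confidence subgraph has a rank counterpart with the same asymptotic level and power. The next result places no restriction on $E$.

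**Theorem 4.7.** Assume that $s^2L=o(n)$. Assume also that $|\Theta_{jk}|\ge\kappa_0\sqrt{L/n}$ on every edge, for an arbitrarily small fixed $\kappa_0>0$. Suppose that, with probability at least $1-\alpha$ under each $\Sigma\in\mathcal U_n$, a Gaussian procedure with $n$ observations returns a graph that has at most $E$ edges, has degree at most $s$, and misses at most $t$ true edges.

Then a rank procedure with $n+o(n)$ observations returns a graph that has $o(E)$ false edges and misses at most $t+o(E)$ true edges. This holds with probability at least $1-\alpha-o(1)$, uniformly over $\mathcal U_n$.

The size and degree conditions hold automatically whenever the Gaussian output is a subgraph of the true graph.

### 4.4 Normal Margins Are Not Least Favorable

The condition $sL=o(n)$ in Corollary 4.4 cannot be weakened to $sL=O(n)$.

**Theorem 4.8.** There are constants $\nu$ and $0<a<a'$, and families $\mathcal U_d\subseteq\mathcal U(5,\nu)$ in which distinct matrices have distinct graphs, such that the following holds as $d\to\infty$.

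(i) A Gaussian procedure with $\lceil a\log d\rceil$ observations recovers the graph with probability tending to one, uniformly over $\mathcal U_d$.

(ii) For every procedure based on $\lfloor a'\log d\rfloor$ nonparanormal observations, the worst-case probability of recovery tends to zero. The procedure need not be based on ranks.

In this example $q\asymp\log d$. Hence Theorem 4.3 is false with $o(q)$ in place of $C_\epsilon q$.

## 5 Conclusions

For exact selection and Frobenius estimation in any sparse well-conditioned family, unknown margins cost an additive $O(q)$ observations. This cost is negligible when $sL=o(n)$, and it can be a constant fraction of the sample when $n\asymp\log d$.

Our procedures are information-theoretic, and we make no claim about their running time. The lower bound covers bounded degree and $n\asymp\log d$, so it does not settle the dependence of the cost on $s$ or on $n/L$. Finally, for continuous weights outside the range of Theorems 4.3(ii) and 4.6, we allow $o(E)$ false edges. Whether exact familywise error control transfers for every such family remains open.

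## A Proof of Results in Section 4

### A.1 Proof of Theorem 4.1

We begin with two lemmas, which are proved in Appendix B.

**Lemma A.1.** If $C_1$ is large, $c_0$ is small and $sL\le c_0n$, then $\mathbb P_\Sigma(\Sigma\in\mathcal A(R))\ge1-1/n$.

Fix $R$. The matrices with ranks $R$ form a product $\mathcal C=\mathcal C_1\times\cdots\times\mathcal C_d$ of convex cones. For $\Omega\succ0$, let $\mu_\Omega$ be the probability measure on $\mathcal C$ with density proportional to $\exp\{-\mathrm{tr}(z\Omega z^\top)/2\}$.

**Lemma A.2.** Let $\Sigma\in\mathcal U(s,\nu)$ and $\mu=\mu_\Theta$. For any probability measure $\mu'$ on $\mathcal C$,

$$W_2^2(\mu',\mu)\le2\nu\,\mathrm{KL}(\mu'\|\mu),\qquad\sum_{j=1}^dH^2(\mu_j',\mu_j)\le(2+4\nu^2)\,\mathrm{KL}(\mu'\|\mu),$$

where $\mu_j$ and $\mu_j'$ are the laws of column $j$.

*Proof of Theorem 4.1.* By Lemma A.1, it remains to prove (4.1). Let $\Sigma,\Sigma'\in\mathcal A(R)$ and $\mu=\mu_\Theta$.

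Consider any $\mu'=\mu_\Omega$ such that $\Delta=\Omega-\Theta$ has $2s$-sparse columns and $\max_j\mathbb E_{\mu'}M_j^2\le CL$. Put $W=W_2(\mu,\mu')$ and $\mathcal J=\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\mu'\|\mu)$, which is finite. Let $(z,z')$ be an optimal coupling, and put $D=\mathbb E(z-z')$. Then $\|D\|_F\le W$, and

$$\mathcal J=\tfrac12\mathbb E\langle z-z',(z+z')\Delta\rangle=\langle D,\widehat Z\Delta\rangle+\tfrac12\mathbb E\langle z-z',(z+z'-2\widehat Z)\Delta\rangle.$$

Minkowski's inequality gives $\mathbb E\|(z-\widehat Z)\Delta_j\|_2^2\le CL\|\Delta_j\|_1^2\le CsL\|\Delta_j\|_2^2$. The same holds for $z'$. Hence

$$\mathcal J\le\langle D,\widehat Z\Delta\rangle+CW\sqrt{sL}\,\|\Delta\|_F. \tag{A.1}$$

Write $u=\|\Sigma-\Sigma'\|_F$, and note that $\|\Theta-\Theta'\|_F\le\nu^2u$. We apply (A.1) twice.

**Matching the scales.** Take $\Omega=\Theta'$. Lemma A.2, (A.1) and the first bound in (3.1) give $W^2\le2\nu\mathcal J\le CW\sqrt n\,u$. Thus $\|D\|_F\le C\sqrt n\,u$. Define

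$$\lambda_j=\frac{\langle\mathbb Ez_j,\widehat Z_j\rangle}{\langle\mathbb Ez_j',\widehat Z_j\rangle},\qquad\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_d).$$

By plausibility, the numerator and denominator both equal $\|\widehat Z_j\|_2^2+O(\sqrt{nL})$, and $\|\widehat Z_j\|_2^2\asymp n$. For small $c_0$, it follows that

$$|\lambda_j-1|\le C\sqrt{L/n}\le\tfrac12,\qquad\sum_j(\lambda_j-1)^2\le C\|D\|_F^2/n\le Cu^2. \tag{A.2}$$

**Bounding the entropy.** Now take $\Omega=\Lambda^{-1}\Theta'\Lambda^{-1}$, and let $\mu',\Delta,D,W,\mathcal J$ refer to this choice. The measure $\mu'$ is the image of $\mu_{\Theta'}$ under $z\mapsto z\Lambda$. By (A.2), we have $\|\Delta\|_F\le Cu$ and $\mathbb E_{\mu'}M_j^2\le CL$. The columns of $\Delta$ are still $2s$-sparse, so (A.1) applies.

The choice of $\lambda_j$ gives $\langle D_j,\widehat Z_j\rangle=0$. Therefore

$$\langle D_j,\widehat Z\Delta_j\rangle=\langle D_j,\Pi_j^0\widehat Z\Delta_j\rangle+(\mathbb E_\mu g_j-\mathbb E_{\mu'}g_j),\qquad g_j(z)=\langle(I-\Pi_j)z_j,\widehat Z\Delta_j\rangle.$$

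By (3.1), the first term is at most $C\sqrt q\,\|D_j\|_2\|\Delta_j\|_2$. The function $g_j$ depends only on column $j$, and $|g_j|\le\sqrt{2s}\,\|\Delta_j\|_2M_j$. The Cauchy–Schwarz inequality gives

$$|\mathbb E_\mu g_j-\mathbb E_{\mu'}g_j|\le H(\mu_j,\mu_j')\big(2\mathbb E_\mu g_j^2+2\mathbb E_{\mu'}g_j^2\big)^{1/2}\le C\sqrt{sL}\,\|\Delta_j\|_2H(\mu_j,\mu_j').$$

Summing over $j$ and using (A.1) and Lemma A.2, we obtain

$$\mathcal J\le C\sqrt q\,u\Big[W+\Big\{\sum_jH^2(\mu_j,\mu_j')\Big\}^{1/2}\Big]\le C\sqrt q\,u\sqrt{\mathcal J}.$$

Hence $\mathcal J\le Cqu^2$. Normalizing the columns maps $\mu$ to $P_\Sigma^R$ and $\mu'$ to $P_{\Sigma'}^R$. The data processing inequality proves (4.1). □

### A.2 Proof of Theorem 4.3

We need three more lemmas, also proved in Appendix B. In each, $\Sigma\in\mathcal U(s,\nu)$ is the true matrix and $T=T(\Sigma)$.

**Lemma A.3.** For any fixed matrix $A$, any $t>0$ and any $\gamma\in(0,1]$,

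$$\mathbb P\big(|\langle A,\widehat T-T\rangle|\ge t\big)\le2\exp\Big\{-cm\min\Big(\frac{t^2}{\|A\|_F^2},\frac t{\|A\|_2}\Big)\Big\},$$

and $\mathbb P(|\widehat T-T|_s>\gamma)\le2(9d)^{2s}e^{-cm\gamma^2}$.

**Lemma A.4.** There are constants $c_3,C_3$ with the following property. Let $\mathcal G\subseteq\mathcal U(s,\nu)$ be a fixed set that contains $\Sigma$. Suppose that, for every $u\ge\rho$, each subset of $\mathcal G$ with diameter at most $u$ and mutual distances above $\rho$ has at most $\exp(c_3mu^2)$ elements. Then the pilot satisfies $\|\widetilde\Sigma-\Sigma\|_F\le C_3\rho$ with probability at least $1-4e^{-m\rho^2}$.

**Lemma A.5.** Suppose that $\widetilde\Sigma\in\mathcal U(s,\nu)$ and $|T(\widetilde\Sigma)-T|_s\le2\gamma\le2$. Then

$$\check\Sigma-\Sigma=F\odot(\widehat T_3-T)+b,\qquad\|b\|_F\le C\gamma\|\widetilde\Sigma-\Sigma\|_F.$$

Moreover, $\|\widetilde\Theta-\Theta\|_2\le C\gamma\sqrt s$. The map $A\mapsto F\odot A$ has norm at most $\pi$ for both $\|\cdot\|_2$ and $\|\cdot\|_F$.

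We also use the following consequence of data processing for a single event $\mathcal B$:

$$P(\mathcal B)\ge\epsilon\quad\Longrightarrow\quad P'(\mathcal B)\ge\exp\big[-\{\mathrm{KL}(P\|P')+1\}/\epsilon\big]. \tag{A.3}$$

*Proof of Theorem 4.3.* It suffices to prove the conclusions with $C\epsilon$ in place of $\epsilon$.

If $sL>c_0n$ or $n<1/\epsilon$, replace $R$ by a constant and $\mathcal A(R)$ by $\mathcal U(s,\nu)$. The laws $P_\Sigma^R$ are then unconditional, and their relative entropy is at most $Cn\|\Sigma-\Sigma'\|_F^2$. Otherwise use Theorem 4.1. In either case, $\mathbb P(\Sigma\notin\mathcal A(R))\le\epsilon$, and (4.1) holds with some $K=K(\nu,\epsilon)$ in place of $C_2$.

Define $r_0$ by $Kq(2C_3r_0)^2=\epsilon^2$. Set $\rho=2\max(r,r_0)$ and $\gamma=\epsilon$. Let $m=\lceil K'q\rceil$, where $K'=K'(\nu,\epsilon)$ is sufficiently large.

**The truth survives screening.** Assumption 4.2 says that $\mathbb E_\Sigma w(\Sigma)\ge1-\alpha$. Hence $\mathbb P(w(\Sigma)<\epsilon)\le\alpha+\epsilon$. By Lemma A.3, the last condition in (3.2) fails for $\Sigma$ with probability at most $\epsilon$. Thus $\mathbb P(\Sigma\notin\mathcal G)\le\alpha+3\epsilon$.

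**The screened set is small.** Let $\Sigma^{(1)},\ldots,\Sigma^{(p)}\in\mathcal G$ have mutual distances in $(\rho,u]$. The events $\mathcal B_i=\{\|\varphi-\Sigma^{(i)}\|_F\le r\}$ are disjoint, and $P_{\Sigma^{(i)}}^R(\mathcal B_i)\ge\epsilon$. By (4.1) and (A.3), each $\mathcal B_i$ has probability at least $\exp\{-(Kqu^2+1)/\epsilon\}$ under $P_{\Sigma^{(1)}}^R$. Therefore

$$\log p\le(Kqu^2+1)/\epsilon\le c_3mu^2,$$

where the last step uses $u\ge2r_0$ and the choice of $K'$.

Apply Lemma A.4 conditionally on $R$ and $\widehat T_1$. On $\{\Sigma\in\mathcal G\}$, except with probability $\epsilon$, we get

$$\|\widetilde\Sigma-\Sigma\|_F\le C_3\rho,\qquad\mathrm{KL}\big(P_\Sigma^R\|P_{\widetilde\Sigma}^R\big)\le Kq(C_3\rho)^2. \tag{A.4}$$

**The case $r\le r_0$.** Draw one $\widetilde U$ from $P_{\widetilde\Sigma}^R$. On (A.4), Pinsker's inequality gives $\mathrm{TV}(P_\Sigma^R,P_{\widetilde\Sigma}^R)\le\epsilon$. Averaging proves (ii) with the bound $\alpha+5\epsilon$.

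On the same event, $\varphi(\widetilde U)$ is within $r$ of $\Sigma$ with conditional probability at least $w(\Sigma)-\epsilon$. The event $\{w(\Sigma)<\epsilon\}$ contributes at most $\epsilon$ to $\mathbb Ew(\Sigma)$. Hence the overall probability of success is at least $1-\alpha-5\epsilon$, which proves (i) in this case.

**The case $r>r_0$.** Here $\rho=2r$. Draw

$$p=\big\lceil\epsilon^{-1}\exp\big[\{Kq(C_3\rho)^2+1\}/\epsilon\big]\big\rceil$$

imputations, and apply $\varphi$ to each. Project the outputs, in Frobenius norm, onto the convex set $\{A:\|A\|_2\le\nu\}$. This does not increase their distance to $\Sigma$. Discard those farther than $(C_3+1)\rho$ from $\widetilde\Sigma$. Let $\widehat\Sigma$ be the remaining candidate closest to $\check\Sigma$.

Work on the event that $\Sigma\in\mathcal G$ and (A.4) holds. By (A.3), except with probability $\epsilon$, some remaining candidate $A^\circ$ has $\|A^\circ-\Sigma\|_F\le r$. By the choice of $\widehat\Sigma$ and Lemma A.5,

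$$\|\widehat\Sigma-\Sigma\|_F^2\le r^2+2\langle\widehat\Sigma-A^\circ,\check\Sigma-\Sigma\rangle\le r^2+C\epsilon r^2+2\max_A\langle F\odot(A-A^\circ),\widehat T_3-T\rangle,$$

where the maximum is over the remaining candidates.

The matrices $F\odot(A-A^\circ)$ are independent of $\widehat T_3$. They have Frobenius norm at most $Cr$ and spectral norm at most $C$. By Lemma A.3, the maximum exceeds $\epsilon r^2$ with probability at most $2p\exp(-cm\epsilon^2r^2)$. Since $r>r_0$, we have $\log p\le C(\nu,\epsilon)qr^2$, and this probability is at most $\epsilon$ for large $K'$. The procedure uses $n+6m$ observations, which completes the proof. □

### A.3 Proof of Theorem 4.6

*Proof.* There are at most $d^{2E}$ graphs with at most $E$ edges. Given the graph, $\Theta$ is determined by at most $3E$ numbers in $[-\nu,\nu]$, because isolated nodes have $\Theta_{jj}=1$. Cover these numbers by a grid of mesh $c/\sqrt n$. It follows that a subset of $\mathcal U_n$ with mutual distances above $\sqrt{E/n}$ has at most $e^{CEL}$ elements. Thus, for $m\le n$, Lemma A.4 applies to every subset of $\mathcal U_n$ that contains $\Sigma$, with

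$$\rho^2=CEL/m. \tag{A.5}$$

Apply it to $\mathcal U_n$ itself, using $m=\lfloor n/2\rfloor$ pairs from the original sample. The resulting estimate is a function of $R$. Replace it by a point $\widetilde\Sigma\in\mathcal A(R)$ whose distance to it is within $\rho$ of the infimum. With probability tending to one, $\Sigma\in\mathcal A(R)$ and $\|\widetilde\Sigma-\Sigma\|_F\le C\rho$. On this event, (4.1) gives $\mathrm{KL}(P_\Sigma^R\|P_{\widetilde\Sigma}^R)\le CqEL/n\to0$. Draw $\widetilde U$ from $P_{\widetilde\Sigma}^R$, and apply Pinsker's inequality. □

### A.4 Proof of Theorem 4.7

*Proof.* Constants here may depend on $\kappa_0$. Put $\kappa=\kappa_0\sqrt{L/n}$. Since $q=o(n)$ and $L\to\infty$, we can choose $\epsilon\to0$ so slowly that

$$\epsilon^4L\to\infty,\qquad q/(n\epsilon^5)\to0,\qquad s^2L/(n\epsilon^2)\to0.$$

Set $m=\lceil\epsilon n\rceil$ and $\gamma=C\sqrt{sL/m}$, and take $\rho$ from (A.5). Define $\mathcal G$ by (3.2) without the condition on $w$. With probability tending to one, $\Sigma\in\mathcal G$ and (A.4) holds with $K=C_2$.

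With probability at least $1-\alpha-\epsilon$, the conditional success probability of the Gaussian procedure given $R$ is at least $\epsilon$. Run it on $p$ imputations, with $p$ as in Section A.2. Then

$$\log p\le C(qEL/m+1)/\epsilon=o(\epsilon^3LE).$$

Discard outputs with more than $E$ edges or with degree above $s$. By (A.3), with probability at least $1-\alpha-o(1)$, some remaining graph misses at most $t$ true edges.

To validate the remaining graphs, put $\check\Theta=2\widetilde\Theta-\widetilde\Theta\check\Sigma\widetilde\Theta$. Then

$$\check\Theta-\Theta=-\underbrace{\widetilde\Theta\{F\odot(\widehat T_3-T)\}\widetilde\Theta}_{\text{(i)}}-\underbrace{\big[\widetilde\Theta b\widetilde\Theta+(\widetilde\Theta-\Theta)\Sigma(\widetilde\Theta-\Theta)\big]}_{\text{(ii)}}.$$

**Bounding term (i).** Let $A$ be a symmetric sign pattern on a remaining graph. The matrix $F\odot(\widetilde\Theta A\widetilde\Theta)$ has Frobenius norm at most $C\sqrt E$ and spectral norm at most $Cs$. Note that $s\kappa\to0$. By Lemma A.3, the inner product of $A$ with (i) exceeds $\epsilon\kappa E$ with probability at most $2\exp(-c\epsilon^3LE)$.

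There are at most $p2^E$ such patterns. Hence, with probability tending to one, the absolute entries of (i) sum to at most $\epsilon\kappa E$ on every remaining graph.

**Bounding term (ii).** By Lemma A.5, its Frobenius norm is at most $C\gamma\sqrt s\,\rho=o(\kappa\sqrt E)$.

It follows that, uniformly over the remaining graphs $\Gamma$, only $o(E)$ pairs in $\Gamma$ have $|\check\Theta_{jk}-\Theta_{jk}|\ge\kappa/2$. Therefore

$$\Gamma^+=\{(j,k)\in\Gamma:|\check\Theta_{jk}|\ge\kappa/2\}$$

differs from the set of true edges in $\Gamma$ by $o(E)$ pairs. The largest $\Gamma^+$ has the stated properties. □

### A.5 Proof of Theorem 4.8

*Proof.* Let $O$ and $J$ be the rotations of $\mathbb R^2$ by $\pi/4$ and $\pi/2$. Let $g,\xi\sim N(0,I_2)$ and $\zeta\sim N(0,1)$ be independent. For $\delta>0$, define two vectors in $\mathbb R^5$:

$$X^+=\big(g,\ O(g+\delta Jg+\delta\xi),\ \zeta+\delta g_1\big),\qquad X^-=\big(g,\ O(g-\delta Jg+\delta\xi),\ \zeta\big).$$

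Their correlation matrices $\Sigma_\pm$ are nonsingular. Their graphs differ, since the fifth node is isolated only under $\Sigma_-$.

Write a point of $\mathbb R^5$ as $(x,y,t)$, and replace $y$ by $w=(O^{-1}y-x)/\delta$. In these coordinates, $X^\pm$ has $(x,w)=(g,\pm Jg+\xi)$. We call $\int\sqrt{pp'}$ the affinity of two densities.

**Linear margins.** Let $\beta_\delta$ be the supremum, over positive diagonal $\Lambda$, of the affinity between $X^+$ and $\Lambda X^-$. We claim that

$$\limsup_{\delta\to0}\beta_\delta\le1/2. \tag{A.6}$$

Dropping the fifth coordinate can only increase the affinity, so let $\Lambda=\mathrm{diag}(\Lambda_1,\Lambda_2)$ with $2\times2$ blocks. Put $\Lambda'=O^{-1}\Lambda_2O$ and $V=(\Lambda'-\Lambda_1)/\delta$. Under $\Lambda X^-$,

$$(x,w)=\big(\Lambda_1g,\ Vg+\Lambda'(\xi-Jg)\big).$$

Consider a sequence $\delta\to0$ along which the affinity is at least $1/2$. The two variances of any linear functional then have a ratio bounded above and below. Hence $\Lambda$, $\Lambda^{-1}$ and $V$ are bounded, and we may assume that they converge.

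The matrices $\Lambda_1$ and $\Lambda'$ have the same limit. It is diagonal in two bases that differ by $\pi/4$, so it equals $\lambda I$ for some $\lambda>0$. The limit of $V$, which we again call $V$, is symmetric. The limiting second law is therefore

$$x\sim N(0,\lambda^2I),\qquad w\mid x\sim N\big((V/\lambda-J)x,\lambda^2I\big).$$

Put $A=J-V/(2\lambda)$ and $\eta=2\lambda/(1+\lambda^2)\le1$. Integrating first in $w$ and then in $x$, the limiting affinity is

$$\eta^2\det(I+\eta^2A^\top A)^{-1/2}\le\det(I+A^\top A)^{-1/2}.$$

Since $A_{21}-A_{12}=2$, we have

$$\det(I+A^\top A)=1+\|A\|_F^2+(\det A)^2\ge\|A\|_F^2+2\det A=(\mathrm{tr}A)^2+(A_{21}-A_{12})^2\ge4.$$

This proves (A.6).

**Cubic margins.** Fix $\theta>0$. Apply the increasing map $t\mapsto t+\delta\theta t^3$ to each of the first four coordinates of $X^+$. In the coordinates $(x,w,t)$, the result is the image of $(g,\xi,\zeta)$ under a smooth bijection. As $\delta\to0$, this bijection and its inverse converge locally uniformly, together with their derivatives. The limiting bijection is

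$$(g,\xi,\zeta)\mapsto\big(g,\ Jg+\theta v(g)+\xi,\ \zeta\big),\qquad v(g)=O^{-1}(Og)^3-g^3,$$

where cubes are entrywise. Hence the density $p_\delta$ converges locally uniformly to a positive density $p_0$. The density $p_-$ of $X^-$ does not depend on $\delta$.

For every $\tau\in[0,1]$,

$$\int p_0^\tau p_-^{1-\tau}=\mathbb E\exp\Big\{-\frac{\tau(1-\tau)}2\|2Jg+\theta v(g)\|_2^2\Big\}\ge\mathbb E\exp\Big\{-\frac18\|2Jg+\theta v(g)\|_2^2\Big\}=:\psi(\theta).$$

In polar coordinates $(\varrho,\phi)$, the field $v$ is the gradient of $-\varrho^4\cos(4\phi)/8$. Thus $\|v\|_2=\varrho^3/2$ and $\langle Jg,v\rangle=\varrho^4\sin(4\phi)/2$. We average over $\phi$ and use $\cosh x\ge1+x^2/2$. Since $\mathbb Ee^{-\varrho^2/2}\varrho^{2l}=l!/2$, this gives

$$\psi(\theta)\ge\mathbb E\Big[e^{-\varrho^2/2-\theta^2\varrho^6/32}\Big(1+\frac{\theta^2\varrho^8}{64}\Big)\Big]=\frac12+\frac3{32}\theta^2+O(\theta^4).$$

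Fix $\theta$ with $\psi(\theta)>1/2$, and choose $1/2<b_1<b_2<\psi(\theta)$. Because $p_0^\tau p_-^{1-\tau}\le p_0+p_-$, restricting to a large compact set changes the limiting integrals by an arbitrarily small amount, uniformly in $\tau$. We can therefore fix $\delta>0$ such that

$$\beta_\delta\le b_1,\qquad\min_{\tau\in[0,1]}\int p_\delta^\tau p_-^{1-\tau}\ge b_2. \tag{A.7}$$

**The family.** Let $\mathcal U_d$ consist of the block diagonal matrices with $\lfloor d/5\rfloor$ blocks, each equal to $\Sigma_+$ or $\Sigma_-$, and the identity on the remaining coordinates. Choose

$$1/\log(1/b_1)<a<a'<1/\log(1/b_2).$$

For (i), let $S$ be the sample second moment matrix of one block, and define

$$I_\pm=\inf_\Lambda\mathrm{KL}\big(N(0,S)\,\|\,N(0,\Lambda\Sigma_\pm\Lambda)\big).$$

These are functions of $U$. Choose the sign with the smaller value. The inequality $\mathrm{KL}(Q\|P)+\mathrm{KL}(Q\|P')\ge-2\log\int\sqrt{pp'}$ and (A.7) give $I_++I_-\ge2\log(1/b_1)$.

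An error therefore implies $\mathrm{KL}(N(0,S)\|N(0,\Sigma_{\rm true}))\ge\log(1/b_1)$. This divergence is the Cramér rate function of $S$, so the error probability is at most $b_1^{n(1-o(1))}$. A union bound over the blocks proves (i).

For (ii), choose the signs independently and uniformly. Give a block the nonparanormal law $p_\delta$ or $p_-$ according to its sign. By the theorem of Chernoff (1952), the Bayes error for one block with $N$ observations is $(\min_\tau\int p_\delta^\tau p_-^{1-\tau})^{N(1+o(1))}$. The blocks are independent, so by (A.7) the Bayes probability of recovering all signs is at most

$$\big(1-b_2^{N(1+o(1))}\big)^{\lfloor d/5\rfloor}.$$

This tends to zero for $N=\lfloor a'\log d\rfloor$. □

## B Proof of Auxiliary Lemmas in Appendix A

Concentration inequalities that we use without another citation can be found in Ledoux (2001).

### B.1 Proof of Lemma A.1

*Proof.* We first show that, for each $j$, with probability at least $1-Ce^{-20L}$,

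$$\|Z_j-\widehat Z_j\|_2\le C\sqrt L,\qquad\|(I-\Pi_j)Z_j\|_2\le C. \tag{B.1}$$

Let $Q(y)=\Phi^{-1}(1-e^{-y})$. Its derivative is the Mills ratio at $Q(y)$, so $Q'$ and $Q''$ are bounded on $[1/2,\infty)$. By Rényi's representation, the $i$th largest entry of $Z_j$ is $Q(Y_i)$, where $Y_i=\sum_{l=i}^n\xi_l/l$ and the $\xi_l$ are independent standard exponentials. Its normal score is $Q(x_i)$, where $x_i=\log\{(n+1)/i\}$.

We treat $i\le\lceil n/2\rceil$, since the lower half is symmetric. Put $h_i=Y_i-x_i$ and $e_i=Q(Y_i)-Q(x_i)$. Then $0\le\mathbb Eh_i\le1/i$. Let $i^*$ be the first position in the block of $i$, so that $i\le2i^*$ and $|x_i-x_{i^*}|\le1/B$.

By Hoeffding's inequality, all these $x_i$ and $Y_i$ are at least $1/2$, except with probability $e^{-cn}\le e^{-20L}$. On this event, the mean value theorem for $(x,h)\mapsto Q(x+h)-Q(x)$ gives

$$|e_i|\le C|h_i|,\qquad|e_i-e_{i^*}|\le C|h_i-h_{i^*}|+C|h_i|/B. \tag{B.2}$$

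The vectors $(h_i)$ and $(h_i-h_{i^*})$ have means of bounded norm. Write their centered versions as $A^{(1)}(\xi-1)$ and $A^{(2)}(\xi-1)$.

Hardy's inequality gives $\|A^{(1)}\|_2\le2$, and direct summation gives $\|A^{(1)}\|_F^2\le1+\log n$. The matrix $A^{(2)}$ is block diagonal. Each block has at most $i^*/B$ nonzero rows and columns, with entries bounded by $1/i^*$, so its Frobenius norm is at most $1/B$. Hence $\|A^{(2)}\|_2\le1/B$ and $\|A^{(2)}\|_F\le C$.

A 1-Lipschitz function of $\xi$ exceeds its mean by $t$ with probability at most $Ce^{-ct}$. Thus $\|A(\xi-1)\|_2\le\|A\|_F+CL\|A\|_2$, except with probability $Ce^{-20L}$. By (B.2), this gives $\sum_i(e_i-e_{i^*})^2\le C$. The range of $\Pi_j$ contains $\widehat Z_j$ and all vectors that are constant on blocks, so the second bound in (B.1) follows.

Next, (B.2) and Markov's inequality show that the median of $\|Z_j-\widehat Z_j\|_2$ is at most $C\sqrt{\log n}$. Sorting is a contraction, so this norm is a 1-Lipschitz function of $Z_j$. Gaussian concentration proves the first bound in (B.1).

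**Regularity.** Fix $j$, and let $G$ have columns $G_k=Z_k-\Sigma_{jk}Z_j$. Then $G$ is independent of $Z_j$. Its rows are independent Gaussian vectors with covariance at most $\nu I$. We have

$$\Pi_j^0\widehat Zv=(\Sigma v)_j\,\Pi_j^0(Z_j-\widehat Z_j)+\Pi_j^0Gv-\Pi_j^0(Z-\widehat Z)v.$$

If $v$ is a $2s$-sparse unit vector, (B.1) bounds the first and last terms by $C\sqrt{sL}$. Given $Z_j$, the projection $\Pi_j^0$ is fixed and has rank at most $Cq$. The spectral norm of any $2s$ columns of $\Pi_j^0G$ exceeds $C(\sqrt q+\sqrt s+t)$ with probability at most $e^{-t^2/2}$. Take $t=C\sqrt{sL}$ and a union bound over supports. This proves the second inequality in (3.1). The first follows in the same way from $\widehat Z=Z-(Z-\widehat Z)$.

**Bounding $M_j$.** Let $y=(I-\Pi_j)Z_j$. Then

$$\langle y,\widehat Z_k\rangle=\Sigma_{jk}\|y\|_2^2+\langle y,G_k\rangle-\langle y,Z_k-\widehat Z_k\rangle.$$

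Given $Z_j$, the middle term is centered Gaussian with variance at most $\|y\|_2^2$. Use (B.1) and a union bound over $j$ and $k$. We obtain an event $\mathcal E$, of probability at least $1-Ce^{-18L}$, on which $R$ is regular and $\max_jM_j(Z)\le C\sqrt L$.

Finally, $\mathbb EM_j^4\le Cn^4$, so $\mathbb E[M_j^2\mathbb 1_{\mathcal E^c}]\le Cn^2e^{-9L}$. By Markov's inequality, $\max_j\mathbb E[M_j^2\mathbb 1_{\mathcal E^c}\mid R]\le L$ except with probability $Ce^{-6L}$. A small $c_0$ forces $n$ to be large, so the total failure probability is at most $1/n$. □

### B.2 Proof of Lemma A.2

*Proof.* We use two facts. Suppose that a measure $P$ has density $e^{-V}$ on a convex set, where $V(x)-\|x\|_2^2/(2\sigma^2)$ is convex. Then $W_2^2(\cdot,P)\le2\sigma^2\mathrm{KL}(\cdot\|P)$ (Bobkov and Ledoux, 2000). Also, the covariance of $P$ is at most $\sigma^2I$ (Brascamp and Lieb, 1976). The first fact gives the Wasserstein bound in the lemma.

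Put $\tau=1/(2\nu)$. Write $Z=Y+\sqrt\tau\,G$, where $Y$ has independent $N(0,\Sigma-\tau I)$ rows and $G$ is an independent standard Gaussian matrix. Extend $\mu$ to the law of $(Y,Z)$ given $Z\in\mathcal C$.

Given $Y=y$, the columns of $Z$ are independent. Column $j$ has the law $K_j(y_j)$ of $N(y_j,\tau I)$ conditioned on $\mathcal C_j$. These laws form an exponential family with natural parameter $y_j/\tau$ and covariance at most $\tau I$. Hence

$$\mathrm{KL}\big(K_j(y_j')\|K_j(y_j)\big)\le\|y_j-y_j'\|_2^2/(2\tau).$$

The marginal $\mu_Y$ has a Gaussian density multiplied by $\mathbb P(y+\sqrt\tau G\in\mathcal C)$. This factor is log-concave by Prékopa's theorem. So the first fact applies to $\mu_Y$ with $\sigma^2=\nu$.

Extend $\mu'$ using the same conditional law of $Y$ given $Z$. This leaves $\mathrm{KL}(\mu'\|\mu)$ unchanged. Let $\bar\mu_j=\int K_j(y_j)\,\mu_Y'(dy)$. Convexity, superadditivity of entropy relative to a product measure, and the chain rule give

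$$\sum_j\mathrm{KL}(\mu_j'\|\bar\mu_j)\le\mathbb E_{\mu_Y'}\mathrm{KL}\Big(\mu'(\cdot\mid Y)\,\Big\|\,\bigotimes_jK_j(Y_j)\Big)\le\mathrm{KL}(\mu'\|\mu).$$

Convexity along an optimal coupling of $\mu_Y'$ and $\mu_Y$ gives

$$\sum_j\mathrm{KL}(\bar\mu_j\|\mu_j)\le W_2^2(\mu_Y',\mu_Y)/(2\tau)\le2\nu^2\,\mathrm{KL}(\mu'\|\mu).$$

The triangle inequality for $H$ and the bound $H^2\le\mathrm{KL}$ complete the proof. □

### B.3 Proof of Lemma A.3

*Proof.* Adamczak (2015) proved the following. Let $S$ be a centered random vector such that $\mathbb P(|f(S)-\mathbb Ef(S)|\ge t)\le2e^{-t^2/K^2}$ for every convex 1-Lipschitz $f$. Then, for an absolute constant $c$,

$$\mathbb P\big(|S^\top AS-\mathbb ES^\top AS|\ge t\big)\le2\exp\Big\{-c\min\Big(\frac{t^2}{K^4\|A\|_F^2},\frac t{K^2\|A\|_2}\Big)\Big\}.$$

Let $S$ stack the $m$ sign vectors. As in Section B.2, write $S=\mathrm{sign}(Y+\sqrt\tau G)$. Given $Y$, the coordinates are independent and bounded. By Talagrand's convex concentration inequality, $f(S)$ is conditionally sub-Gaussian about $\bar f(Y)=\mathbb E[f(S)\mid Y]$, with an absolute constant. Bessel's inequality gives

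$$\|\nabla\bar f(y)\|_2^2=\tau^{-1}\big\|\mathbb E[f(S)G\mid Y=y]\big\|_2^2\le\tau^{-1}\mathrm{Var}(f(S)\mid Y=y)\le C.$$

So $\bar f(Y)$ is also sub-Gaussian, and the hypothesis holds with $K\le C$. Apply the result to the block diagonal matrix with $m$ blocks $A/m$. This proves the first claim.

For the second, take $A=vv^\top$ and $t=\gamma/2$. Let $v$ range over a $1/4$-net of the unit sphere on each support of size $\min(2s,d)$. There are at most $(9d)^{2s}$ such vectors. □

### B.4 Proof of Lemma A.4

*Proof.* Off-diagonal entries of matrices in $\mathcal U(s,\nu)$ are at most $1-1/\nu$ in absolute value. Hence $\Sigma\mapsto T(\Sigma)$ is bi-Lipschitz in Frobenius norm.

By Schur's inequality, Hadamard multiplication by a correlation matrix does not increase the spectral norm. The power series of $(2/\pi)\arcsin$ has nonnegative coefficients that sum to one. Thus $\|T(\Sigma')\|_2\le\nu$ for all $\Sigma'\in\mathcal U(s,\nu)$.

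By maximality, the chosen subset contains some $\Sigma^\circ$ within $\rho$ of $\Sigma$. Consider another element $\Sigma'$ with $\|\Sigma'-\Sigma^\circ\|_F\ge C'\rho$, where $C'$ is large. Put $A=T(\Sigma')-T(\Sigma^\circ)$. If $\Sigma'$ is selected, then

$$\langle A,\widehat T_2-T\rangle\ge\|A\|_F^2/2-C\rho\|A\|_F\ge\|A\|_F^2/4.$$

Since $\|A\|_2\le2\nu$, Lemma A.3 bounds the probability of this event by $2\exp(-c'm\|\Sigma'-\Sigma^\circ\|_F^2)$.

Let $u_l=2^lC'\rho$. At most $\exp(16c_3mu_l^2)$ elements have distance to $\Sigma^\circ$ in $[u_l,2u_l)$. Take $c_3=c'/32$ and $C'^2\ge2/c'$. The total probability is then at most $2\sum_{l\ge0}\exp(-4^lm\rho^2)$. This is at most $4e^{-m\rho^2}$ when $m\rho^2\ge1$, and the lemma is trivial otherwise. Set $C_3=C'+1$. □

### B.5 Proof of Lemma A.5

*Proof.* We have $\sqrt{1-x^2}=1-\sum_{l\ge1}c_lx^{2l}$, with $c_l\ge0$ and $\sum_lc_l=1$. Schur's inequality therefore gives $\|F\odot A\|_2\le\pi\|A\|_2$, and the same holds on principal submatrices. The Frobenius bound is immediate.

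Let $D=T-T(\widetilde\Sigma)$. Taylor's theorem for $\sin(\pi x/2)$ gives

$$\Sigma-\widetilde\Sigma=F\odot D-b,\qquad|b_{jk}|\le CD_{jk}^2.$$

Since $|D_{jk}|\le2\gamma$, this proves the expansion and the bound on $\|b\|_F$.

Within a principal submatrix of size at most $2s$, the absolute row sums of $b$ are at most $C|D|_s^2$. Thus $|\Sigma-\widetilde\Sigma|_s\le C\gamma$.

Let $v=\widetilde\Theta_j-\Theta_j$, so that $\widetilde\Sigma v=(\Sigma-\widetilde\Sigma)\Theta_j$. The vectors $v$ and $\Theta_j$ are supported on a common set of size at most $2s$. Hence

$$\nu^{-1}\|v\|_2^2\le v^\top(\Sigma-\widetilde\Sigma)\Theta_j\le C\gamma\|v\|_2.$$

It follows that $\|v\|_1\le C\gamma\sqrt s$. The spectral norm of a symmetric matrix is at most its largest absolute column sum, which completes the proof. □
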